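# How Many Environments Does Precedent Need? A Sharp Threshold for Approximate Independence under Diffuse Priors

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

If the distribution of an outcome $\mathsf Y$ given $\mathsf X$ is the same in several environments, will it stay the same when we act? Johnston, Ong and Williamson show that it will, provided the environments are generic and actions work through a latent state $\mathsf E$ whose values have precedent in the data. Their theorem needs only two environments, but it needs exact independence, and they ask for an approximate version. We find the limits of such a version. All our variables are finite. We consider priors under which the environments are conditionally IID and independent of the outcome mechanism, and the effect of $\mathsf E$ on $\mathsf Y$ has a density that is bounded above, and bounded below near zero. For every such prior, the approximate theorem is false with fewer than $|E|+|Y|-2$ environments: however closely they agree, a bias of constant size remains likely. With exactly that many, agreement to tolerance $\varepsilon$ leaves such a bias a probability of order at least $1/\log(1/\varepsilon)$. With $j$ more, the order is at least $\varepsilon^j$. The constants do not depend on the distribution of the environments. All three bounds are attained whenever the environments have a bounded joint density. If environments affect $\mathsf X$ only through $\mathsf E$, with the probabilities of $\mathsf X$ given $\mathsf E$ bounded below, the threshold rises to $|E|+|X|(|Y|-1)-1$.

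**Keywords** causal inference · decision theory · approximate independence

## 1 Introduction

A decision maker often has data from several environments and no data about their own actions. Consider a version of an example of Johnston et al. [2023]. Several clinics record the body mass index $\mathsf X$ and a health outcome $\mathsf Y$ of their patients. Each clinic uses its own unrecorded mixture of weight management strategies $\mathsf E$. Suppose that, at each body mass index, outcomes are distributed alike in all the clinics. The decision maker would like to conclude that the strategy does not matter once body mass index is known. They could then use the observed relationship to forecast the consequences of any strategy that has been tried before.

Theorem 5.8 of Johnston et al. [2023] supports this conclusion. If strategies did matter, the clinics could agree only by a coincidence among their mixtures, and an absolute continuity assumption gives that coincidence probability zero. Two clinics are enough, whatever the number of strategies. Data, however, can establish agreement only up to some tolerance $\varepsilon$. The extension to approximate independence is left open in that paper.

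Approximate agreement has two explanations, and both can have positive probability. The strategies may have nearly the same effects, or the mixtures may be nearly aligned. Write $d=|E|-1$ and $q=|Y|-1$, and fix a value of $\mathsf X$. Under a uniform prior the first explanation has probability about $\varepsilon^{dq}$. For the second, it is enough that the mixtures of the $k$ clinics lie near a hyperplane along which the outcome barely changes. This has probability about $\varepsilon^{k-d+(d-1)q}$. The count suggests that coincidence is the better explanation whenever $k<d+q$.

One might hope to avoid this by drawing the environments from a better distribution, perhaps one that favours very different mixtures. Our main result shows that no distribution helps (Theorem 4.3). Suppose that the environments are conditionally IID and independent of the outcome mechanism, and that the prior on this mechanism is diffuse near "no effect". Then with fewer than $|E|+|Y|-2$ environments, the posterior probability that the bias is at most $\delta$ is bounded by a constant times a positive power of $\delta$. The bound holds at every tolerance. The distribution of environments may be singular or discrete, and may even be chosen with the tolerance in mind.

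The bound is sharp. If the environments also have a bounded joint density, the inference succeeds as $\varepsilon\to0$ exactly when the threshold is met, and the rates in the lower bound are attained (Theorem 4.4). The threshold is never below $|E|$, the number of well separated environments that would suffice with no appeal to genericity. It also grows with $|Y|$. As a result, learning that the environments agree on a finer measurement of the outcome can undo the inference (Example 4.2).

These results do not contradict the exact theorem. Two environments still suffice for a prior that gives the conclusion positive probability and exact coincidences probability zero. We also determine, for a family of power-law priors, how much prior weight near the conclusion makes up for missing environments (Theorem 5.2).

### 1.1 Connections to previous work

The measure zero argument behind inference from precedent follows the standard justification of faithfulness [Meek, 1995], and its use of environments follows Peters et al. [2016]. Environments with independently sampled mechanisms appear in Guo et al. [2022] and Karlsson and Krijthe [2023]. The latter work detects confounding from variation across environments. We ask what can be inferred when a particular variation is nearly absent.

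Faithfulness arguments are known to be fragile. Robins et al. [2003] show that they do not give uniform consistency, and Cornia and Mooij [2014] give an example in which an undetected dependence produces an arbitrarily large causal error. Uhler et al. [2013] and Lin et al. [2014] estimate the volume of nearly unfaithful parameters in linear Gaussian models. Our quantity is the share of nearly independent models in which the causal conclusion is wrong.

The closest mathematical work is in singular learning theory. Aoyagi and Watanabe [2005] compute the learning coefficient of reduced rank regression, which gives the order of the volume of pairs of matrices with a small product. Hayashi [2021] transfers this to stochastic matrices. Both use prior densities that are positive and bounded. For such priors our threshold can be read from their formulas, and the volume estimate in our Lemma B.2 is essentially their rank zero case. The new step is Theorem 4.3, which shows that the exponents for smooth priors cannot be improved by any distribution of environments, at any tolerance. Resolution of singularities does not apply to an arbitrary distribution, and we use a direct comparison of measures instead.

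A related effect is known in Bayesian instrumental variable analysis, where posteriors under flat priors can accumulate near parameters of reduced rank [Kleibergen and van Dijk, 1998, Baştürk et al., 2017].

### 1.2 Outline

Section 2 fixes notation and Section 3 defines the models and priors. Section 4 states the lower bound and the matching results. Section 5 examines what happens when the assumptions are changed. Proofs that are only outlined in the main text are given in full in the appendices.

## 2 Technical Prerequisites

We write $\Delta(A)$ for the distributions on a finite set $A$. For vectors, $|\cdot|$ is the Euclidean norm, and $\operatorname{diam}_z\xi_z:=\max_{z,z'}|\xi_z-\xi_{z'}|$. A matrix $u$ has singular values $\sigma_1(u)\ge\sigma_2(u)\ge\cdots$ and norm $\|u\|=\sigma_1(u)$. Random variables are *conditionally IID* if their joint law is a mixture of IID laws.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on the sizes of the four sets $Z,E,X,Y$ and the number $K$ of Section 3. We write $f\asymp g$ for $cg\le f\le Cg$.

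We use the standard integration formula for the singular value decomposition [see Edelman and Rao, 2005]. Let $r=\min(d,q)$ and let $h\ge0$ be a Borel function on $\mathbb R^{d\times q}$. Then

$$\int h(u)\,du=c_{d,q}\int_{\sigma_1>\dots>\sigma_r>0}\bar h(\sigma)\,\omega(\sigma)\,d\sigma,\qquad \omega(\sigma)=\prod_{i<l}(\sigma_i^2-\sigma_l^2)\prod_i\sigma_i^{|d-q|}. \tag{1}$$

Here $\bar h(\sigma)$ is the mean of $h(O_1\Sigma O_2)$, where $\Sigma$ is the $d\times q$ matrix with diagonal $\sigma$ and $O_1,O_2$ are independent uniform orthogonal matrices.

## 3 Decision Models with Sampled Environments

Let $Z=\{1,\dots,k\}$, $E=\{1,\dots,m\}$, $X$ and $Y$ be finite sets, with $k,m,|Y|\ge2$.

**Definition 3.1** (Environment model). The parameters are strictly positive *environments* $\pi_z\in\Delta(E\times X)$ for $z\in Z$, and *responses* $\mathsf R_{ex}\in\Delta(Y)$ for $e\in E$, $x\in X$. They have a prior $\mathbb P$. Given the parameters, observations are IID, with $\mathsf Z_i$ uniform, $(\mathsf E_i,\mathsf X_i)\sim\pi_{\mathsf Z_i}$ and $\mathsf Y_i\sim\mathsf R_{\mathsf E_i\mathsf X_i}$. The $\mathsf E_i$ are not observed.

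An option is any $\alpha\in\Delta(E)$. Its consequences are $\mathsf E_c\sim\alpha$, $\mathsf X_c\sim\bar\pi(\cdot|\mathsf E_c)$ and $\mathsf Y_c\sim\mathsf R_{\mathsf E_c\mathsf X_c}$, where $\bar\pi$ is the average of the $\pi_z$.

In the terms of Johnston et al. [2023], observations and consequences share a response to the latent state, and every option has precedent. The model also excludes any direct effect of the environment on the outcome. The observable distribution of $\mathsf Y_i$ given $\mathsf Z_i=z$ and $\mathsf X_i=x$ is

$$f_{zx}:=\sum_e\pi_z(e|x)\,\mathsf R_{ex}.$$

**Definition 3.2** (Discrepancy and bias).

$$\mathsf D:=\max_{x,z,z'}|f_{zx}-f_{z'x}|,\qquad \mathsf B:=\max_{x,e,e'}|\mathsf R_{ex}-\mathsf R_{e'x}|.$$

We always have $\mathsf D\le\mathsf B\le\sqrt2$. The discrepancy $\mathsf D$ vanishes exactly when $\mathsf Y_i$ is independent of $\mathsf Z_i$ given $\mathsf X_i$ and the parameters.

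The bias $\mathsf B$ is what matters for decisions. Under any option, the distribution of $\mathsf Y_c$ given $\mathsf X_c=x$ is a mixture of the $\mathsf R_{ex}$, and each $\mathsf R_{ex}$ is produced by some option. So if the decision maker forecasts with $f_{1x}$, their largest error over all options and all $x$ lies between $\mathsf B/2$ and $\mathsf B$. In this model, the argument of Johnston et al. is an inference from $\mathsf D=0$ to $\mathsf B=0$.

**Definition 3.3** (Regular prior). The prior is *regular*, with constant $K\ge1$, if it has the following properties.

1. *Independent mechanisms.* The array $\mathsf R$ is independent of $\pi=(\pi_z)_{z\in Z}$.
2. *Diffuse responses.* The contrasts $(\mathsf R_{ex}-\mathsf R_{mx})_{e<m,\,x\in X}$ have a joint density that is at most $K$ everywhere, and at least $1/K$ within distance $1/K$ of the origin. Each contrast lies in the space $H$ of vectors in $\mathbb R^Y$ that sum to zero, and the density is with respect to Lebesgue measure on the product of these spaces.
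3. *Sampled environments.* The environments $\pi_1,\dots,\pi_k$ are conditionally IID.

The third condition holds whenever the environments are part of an infinite exchangeable sequence. It imposes no smoothness on their distribution.

We treat two forms of the model together. The *general form* adds no further assumption. The second form describes environments that influence $\mathsf X$ only through $\mathsf E$.

**Definition 3.4** (Chain form). A regular prior has *chain form* if, almost surely, $\pi_z(e,x)=p_z(e)g_e(x)$ for all $z$, where $p_z\in\Delta(E)$, $g_e\in\Delta(X)$ and $g_e(x)\ge1/K$. Both $p$ and $g$ may be random.

The next condition is a quantitative version of the absolute continuity assumption of Johnston et al. Our lower bound does not need it.

**Definition 3.5** (Bounded diversity). In the general form, the prior is *boundedly diverse* if $\pi$ has density at most $K$ with respect to the uniform distribution on $\Delta(E\times X)^k$. In the chain form, we require this of $(p_z)_{z\in Z}$ on $\Delta(E)^k$.

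The *uniform prior*, under which all the $\pi_z$ and $\mathsf R_{ex}$ are independent and uniform, is regular and boundedly diverse in the general form.

## 4 Inferring consequences when independence is approximate

### 4.1 Stability

Johnston et al. [2023, Section 6] observe that a smooth prior gives exact independence probability zero, so it does not determine what should be believed once that independence is known. Approximate independence has positive probability under every regular prior, because $\mathsf D\le\mathsf B$.

**Definition 4.1** (Stability). For $\varepsilon>0$ let $\mathbb Q_\varepsilon:=\mathbb P(\,\cdot\mid\mathsf D\le\varepsilon)$. The prior is *stable* if $\mathbb Q_\varepsilon(\mathsf B>\delta)\to0$ as $\varepsilon\to0$, for every $\delta>0$.

Stability is a weak requirement, since it asks for no rate. The following example shows that it can nonetheless fail.

**Example 4.2.** Take three clinics, two strategies, one value of $\mathsf X$, four outcomes and the uniform prior. The numbers $w_z=\pi_z(1|x)$ are IID uniform on $[0,1]$. With $u=\mathsf R_{1x}-\mathsf R_{2x}$ we have $\mathsf D=|u|\operatorname{diam}_zw_z$. Hence

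$$\mathbb P(\mathsf D\le\varepsilon\mid u)=3t^2-2t^3,\qquad t=\min(1,\varepsilon/|u|).$$

After division by $3\varepsilon^2$, this is at most $|u|^{-2}$ and converges to $|u|^{-2}$.

Suppose first that the outcomes are merged in pairs, into "good" and "bad", and the decision maker learns that the clinics agree on this binary outcome. The same formula holds for the merged contrast, which is one-dimensional. There $|u|^{-2}$ is not integrable at the origin, so the posterior concentrates at zero. The decision maker concludes that strategy does not affect the chance of a good outcome.

Now suppose they learn that the clinics agree on all four outcomes. The contrast is three-dimensional and $|u|^{-2}$ is locally integrable. By dominated convergence, the posterior density converges to a multiple of the prior density times $|u|^{-2}$. Under this limit, strategy almost surely does affect the chance of a good outcome. Agreement in so much detail is better explained by the clinics being alike.

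### 4.2 Statement of the lower bound

Let $d=m-1$, and define $J$ and $q$ according to the form of the model:

$$\text{general form: } J=|X|,\ q=|Y|-1;\qquad\text{chain form: } J=1,\ q=|X|(|Y|-1).$$

Set

$$k^*:=d+q,\qquad \lambda:=\max_{s\in\{1,\dots,\min(d,q)\}}s\,(k^*+1-k-s),\qquad\Lambda:=J\lambda. \tag{2}$$

Thus $k^*=|E|+|Y|-2$ in the general form and $k^*=|E|+|X|(|Y|-1)-1$ in the chain form. If $k<k^*$ then $\lambda\ge k^*-k\ge1$. If $k\ge k^*$ then $\lambda=k^*-k$.

**Theorem 4.3** (Lower bound for every distribution of environments). *Let the prior be regular, in either form, and let $0<\varepsilon\le1/2$.*

1. *If $k<k^*$, then $\mathbb Q_\varepsilon(\mathsf B\le\delta)\le C\delta^\Lambda$ for every $\delta>0$.*
2. *If $k=k^*$, then $\mathbb Q_\varepsilon(\mathsf B>c)\ge c/\log(1/\varepsilon)$.*
3. *If $k>k^*$, then $\mathbb Q_\varepsilon(\mathsf B>c)\ge c\,\varepsilon^{k-k^*}$.*

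*Proof outline.* We encode the responses as $J$ matrices of size $d\times q$. We then turn a small bias into a large one by multiplying the top $s$ singular values of a matrix by $L$. This map is injective and expands volume by at least $L^{s(d+q-s)}$. Whatever the distribution of environments, it reduces the probability that all $k$ agree by a factor of at most $CL^{s(k-1)}$. The difference of these exponents is the expression in (2). The full proof is in Appendix A. □

### 4.3 Priors that attain the bound

**Theorem 4.4** (Matching bounds). *Let the prior be regular and boundedly diverse, in either form. Let $0<\varepsilon\le1/2$ and $0<\delta\le1$.*

1. *If $k<k^*$ and $\delta\ge\sqrt\varepsilon$, then $\mathbb Q_\varepsilon(\mathsf B\le\delta)\ge c\,\delta^\Lambda$.*
2. *If $k=k^*$, then $\mathbb Q_\varepsilon(\mathsf B>\delta)\le C\log(2/\delta)/\log(1/\varepsilon)$.*
3. *If $k>k^*$, then $\mathbb Q_\varepsilon(\mathsf B>\delta)\le C(\varepsilon/\delta)^{k-k^*}$.*

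*Proof outline.* Under bounded diversity, the probability of agreement is comparable to an explicit product over singular values, which we integrate using (1). The full proof is in Appendix B. □

Combining the two theorems gives the threshold.

**Corollary 4.5.** *A regular, boundedly diverse prior is stable if and only if $k\ge k^*$.*

Exact independence of the mechanisms is not essential. Multiplying the prior by a density between $1/K$ and $K$ changes each conditional probability by a factor of at most $K^2$, so both theorems survive this change.

### 4.4 Does the lower bound matter to a decision maker?

A decision maker sees the result of a test, and does not see $\mathsf D$ itself. For ordinary tests this changes only the constants.

**Proposition 4.6** (Finite samples). *Let the prior be regular. Suppose that, given the parameters, a test accepts with probability at least $1/K$ when $\mathsf D\le\varepsilon$, and always with probability at most $K\exp(-\mathsf D^2/(K\varepsilon^2))$. Then for every Borel set $A$,*

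$$\mathbb P(\mathsf R\in A\mid\text{accept})\asymp\mathbb Q_\varepsilon(\mathsf R\in A).$$

*For large enough $K$ and $\varepsilon=n^{-1/2}$, this covers the test that draws $n$ outcomes from each $f_{zx}$ and accepts when the empirical discrepancy is at most $(1+2\sqrt{2k|X|})\,\varepsilon$.*

*Proof.* See Appendix C.1. □

At the threshold, this test therefore needs $n\ge\exp(c/\eta)$ samples before acceptance brings the probability of $\mathsf B>c$ below $\eta$. Below the threshold, no sample size brings it near zero.

One might suspect that the failure arises only when the environments barely influence $\mathsf X$, or that it affects only extreme options. For the uniform prior, neither is the case.

**Proposition 4.7.** *Take the uniform prior in the general form, with $k<k^*$. The bound in Theorem 4.3(1) still holds after conditioning on all the marginals $\pi_z(x)$. Also, if $\pi_{k+1}$ is one more independent uniform environment, then for every $\delta>0$*

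$$\mathbb Q_\varepsilon\Big(\max_x|f_{k+1,x}-f_{1x}|\le\delta\Big)\le C\sqrt\delta.$$

*Proof.* See Appendix C.2. □

## 5 Inferring consequences under other priors

One way to manage with fewer environments is to favour the conclusion in advance. Mixtures over causal graphs, which Johnston et al. [2023, Section 6] discuss, do this by giving positive probability to an absent edge.

**Proposition 5.1.** *Any prior with $\mathbb P(\mathsf B=0)>0$ and $\mathbb P(\mathsf D=0,\mathsf B>0)=0$ is stable.*

*Proof.* Since $\mathsf D\le\mathsf B$, we have $\mathbb Q_\varepsilon(\mathsf B>0)\le\mathbb P(\mathsf D\le\varepsilon,\mathsf B>0)/\mathbb P(\mathsf B=0)$. The numerator decreases to zero with $\varepsilon$. □

If that atom is spread out so that the prior becomes regular, then stability is lost for $k<k^*$, however narrow the spread. The next result locates the transition between these two kinds of prior.

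For a regular prior, $\mathsf B$ is a norm of the contrasts, which have dimension $Jdq$. Hence $\mathbb P(\mathsf B\le\delta)\asymp\delta^{Jdq}$ for $\delta\le1$. For $0\le\tau<Jdq$ we can therefore define a prior $\mathbb P^\tau$ with density proportional to $\mathsf B^{-\tau}$ with respect to $\mathbb P$. It still has independent mechanisms, and it has no atom at $\mathsf B=0$.

**Theorem 5.2** (Prior weight in place of environments). *Let $\mathbb P$ be regular and let $k<k^*$. If $\tau<\Lambda$, then $\mathbb P^\tau$ is not stable. If $\Lambda\le\tau<Jdq$ and $\mathbb P$ is boundedly diverse, then $\mathbb P^\tau$ is stable.*

*Proof.* Write $\mathbb E_\varepsilon$ for expectation under $\mathbb Q_\varepsilon$. The conditioned version $\mathbb Q^\tau_\varepsilon$ of $\mathbb P^\tau$ has density $\mathsf B^{-\tau}/\mathbb E_\varepsilon\mathsf B^{-\tau}$ with respect to $\mathbb Q_\varepsilon$. Constants in this proof may depend on $\tau$.

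Let $\tau<\Lambda$. We have $\mathbb E_\varepsilon\mathsf B^{-\tau}\ge2^{-\tau/2}$, so Theorem 4.3 gives

$$\mathbb Q_\varepsilon^\tau(\mathsf B\le\delta)\le C\sum_{i\ge0}(2^{-i-1}\delta)^{-\tau}(2^{-i}\delta)^\Lambda\le C\delta^{\Lambda-\tau}.$$

For small $\delta$ this is below $1/2$ at every $\varepsilon\le1/2$.

Let $\tau\ge\Lambda$. Theorem 4.4 gives

$$\mathbb E_\varepsilon\mathsf B^{-\tau}=\int_0^\infty\tau t^{-\tau-1}\mathbb Q_\varepsilon(\mathsf B\le t)\,dt\ge c\int_{\sqrt\varepsilon}^1t^{\Lambda-\tau-1}\,dt\to\infty .$$

Hence $\mathbb Q^\tau_\varepsilon(\mathsf B>\delta)\le\delta^{-\tau}/\mathbb E_\varepsilon\mathsf B^{-\tau}\to0$. □

For $k=2<k^*$, formula (2) gives $\lambda=dq-\min(d,q)$. Within this family, two environments therefore require the prior probability of $\mathsf B\le\delta$ to be raised from order $\delta^{Jdq}$ to at least order $\delta^{J\min(d,q)}$.

A second way to manage with fewer environments is to design them.

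**Example 5.3.** Let $k=m$, and suppose that $\pi_z(z|x)\ge3/4$ for all $z$ and $x$, so that each environment specialises in its own latent state. Then $|f_{zx}-\mathsf R_{zx}|\le\mathsf B/4$, and so $\mathsf B\le\mathsf D+\mathsf B/2$. Thus $\mathsf B\le2\mathsf D$ and the inference is stable.

We can draw such environments uniformly and then shuffle their labels. The resulting $k$ environments are exchangeable and have a bounded joint density. When $|Y|\ge3$ we have $k<k^*$. So in Theorem 4.3, "conditionally IID" cannot be weakened to exchangeability of the $k$ environments alone.

Finally, the bounded density in Corollary 4.5 cannot be weakened to absolute continuity.

**Proposition 5.4.** *For every $k$, there is a regular prior in the general form that is not stable, although its environments are IID with a positive density on $\Delta(E\times X)$.*

*Proof outline.* We use Dirichlet environments with a small parameter. Agreement can then be explained by one latent state being rare in every environment. The full proof is in Appendix C.3. □

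## 6 Conclusion

Exact inference from precedent needs two environments. For regular priors, its approximate counterpart needs at least $|E|+|Y|-2$, or $|E|+|X|(|Y|-1)-1$ in the chain form, and these numbers suffice under bounded diversity. No distribution of environments improves on the uniform one by more than constant factors in these bounds. A decision maker who cannot bound the number of latent states therefore cannot know, from independent mechanisms and diversity alone, that they have seen enough environments.

Our results concern the evidence that the exact theorem uses, namely agreement of the conditionals $f_{zx}$. Under priors other than the uniform one, the observed relationship between $\mathsf Z$ and $\mathsf X$ may show that the environments are well separated, and we have not determined the best use of that information. We have also not tracked how the constants grow with the sizes of the sets. Both questions are relevant to extending the theory to continuous variables.

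## A The lower bound

This appendix proves Theorem 4.3. The prior is regular throughout.

### A.1 Reduction to matrices

Let $\mathcal U=(\mathbb R^{d\times q})^J$, with norm $\rho(u)=\max_j\|u_j\|$. Let $S_d=\{w\in\mathbb R^d:w\ge0,\ \sum_iw_i\le1\}$, whose elements we treat as row vectors. For $w_z=(w_{zj})_j\in S_d^J$, write $w_zu=(w_{zj}u_j)_j\in\mathbb R^{Jq}$.

**Lemma A.1.** *There are conditionally IID vectors $w_1,\dots,w_k\in S_d^J$ determined by $\pi$, a random element $\mathsf U$ of $\mathcal U$, and a constant $\kappa\ge1$ such that:*

1. *given $\pi$, $\mathsf U$ has a density that is at most $\kappa$, and at least $1/\kappa$ on $\{\rho\le1/\kappa\}$;*
2. *$\rho(\mathsf U)/\kappa\le\mathsf B\le\kappa\rho(\mathsf U)$ and $\rho(\mathsf U)\le\kappa$;*
3. *$\mathsf D/\kappa\le\operatorname{diam}_zw_z\mathsf U\le\kappa\mathsf D$.*

*Under bounded diversity, $(w_z)_z$ has a density at most $C$ on $S_d^{kJ}$.*

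*Proof.* Identify $H$ isometrically with $\mathbb R^{|Y|-1}$.

*General form.* Let $\mathsf U_x$ have rows $\mathsf R_{ex}-\mathsf R_{mx}$ for $e<m$, and let $w_{zx}=(\pi_z(e|x))_{e<m}$. Claim 1 follows from independent mechanisms and diffuse responses. Claim 2 holds because $\mathsf B$ and $\rho(\mathsf U)$ are both norms of the contrasts and $\mathsf B\le\sqrt2$. Claim 3 follows from $f_{zx}=\mathsf R_{mx}+w_{zx}\mathsf U_x$.

*Chain form.* Let $w_z=(p_z(e))_{e<m}$. Define

$$v_{ex}=g_e(x)(\mathsf R_{ex}-f_{1x})\in H,\qquad v_e=(v_{ex})_{x\in X}\in\mathbb R^q,$$

and let $\mathsf U$ have rows $\mathsf U_e=v_e-v_m$ for $e<m$. Then

$$v_m+w_z\mathsf U=\sum_ep_z(e)v_e=\big(\pi_z(x)(f_{zx}-f_{1x})\big)_{x\in X}.$$

This vanishes at $z=1$, so the right side equals $(w_z-w_1)\mathsf U$. Since $1/K\le\pi_z(x)\le1$, claim 3 follows.

Given $\pi$, the matrix $\mathsf U$ is a linear function of the contrasts, with operator norm at most $C$. The contrasts are recovered by

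$$v_m=-w_1\mathsf U,\qquad v_e=v_m+\mathsf U_e,\qquad \mathsf R_{ex}-\mathsf R_{mx}=\frac{v_{ex}}{g_e(x)}-\frac{v_{mx}}{g_m(x)}.$$

The two spaces have the same dimension, so the function is invertible, and its inverse also has norm at most $C$. Claims 1 and 2 follow by a linear change of variables.

In both forms $w_z$ is a fixed function of $\pi_z$, so the $w_z$ are conditionally IID. Under the uniform reference distributions of Definition 3.5, the $w_{zj}$ are independent and uniform on $S_d$. This gives the last claim. □

Define

$$F_\varepsilon(u)=\mathbb P(\operatorname{diam}_zw_zu\le\varepsilon),\qquad\mu_\varepsilon(du)=F_\varepsilon(u)\,du,\qquad M_\varepsilon(a,b)=\mu_\varepsilon\{a<\rho\le b\}.$$

The set $S_d$ has diameter at most $\sqrt2$, so

$$F_\varepsilon(u)=1\quad\text{whenever }\rho(u)\le\varepsilon/(2J). \tag{3}$$

### A.2 Agreement after stretching

The next lemma is a form of the usual birthday inequality.

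**Lemma A.2.** *Let $\xi_1,\dots,\xi_k$ be conditionally IID in $\mathbb R^N$. Let the linear map $S$ multiply a $t$-dimensional subspace by $L\ge1$ and fix its orthogonal complement. Then for every $\varepsilon>0$*

$$\mathbb P(\operatorname{diam}_z\xi_zS\le\varepsilon)\ge c_{N,k}\,L^{-t(k-1)}\,\mathbb P(\operatorname{diam}_z\xi_z\le\varepsilon).$$

*Proof.* Both sides are linear in the joint law, so we may assume the $\xi_z$ are IID with law $\nu$. Choose orthonormal coordinates that diagonalise $S$, and tile $\mathbb R^N$ by half-open cubes $Q$ of side $\varepsilon$.

If $\operatorname{diam}_z\xi_z\le\varepsilon$, every $\xi_z$ lies in one of the $3^N$ cubes equal or adjacent to the cube containing $\xi_1$. Write $Q'\sim Q$ for this relation. By convexity,

$$\mathbb P(\operatorname{diam}_z\xi_z\le\varepsilon)\le\sum_Q\Big(\sum_{Q'\sim Q}\nu(Q')\Big)^k\le3^{Nk}\sum_Q\nu(Q)^k.$$

Cut each cube into $\lceil\sqrt N\rceil\lceil L\rceil$ equal parts along each stretched axis, and into $\lceil\sqrt N\rceil$ parts along each other axis. This gives $n\le\lceil\sqrt N\rceil^N(2L)^t$ boxes per cube, and the image of each box under $S$ has diameter at most $\varepsilon$. By convexity again,

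$$\mathbb P(\operatorname{diam}_z\xi_zS\le\varepsilon)\ge\sum_{\text{boxes }A}\nu(A)^k\ge n^{1-k}\sum_Q\nu(Q)^k.$$

Combining the two displays proves the lemma. □

Taking $t=N=Jq$ shows that $F_{\kappa\varepsilon}(u)\asymp F_\varepsilon(u)\asymp F_{\varepsilon/\kappa}(u)$, uniformly in $u$ and $\varepsilon$. Now condition on $\pi$, apply Lemma A.1 and integrate over $\pi$. For $0\le a<b\le\infty$ we obtain

$$c\,M_\varepsilon\big(\kappa a,\ \min(b,1)/\kappa\big)\le\mathbb P(\mathsf D\le\varepsilon,\ a<\mathsf B\le b)\le C\,M_\varepsilon\big(a/\kappa,\ \kappa\min(b,1)\big). \tag{4}$$

Note also that $\mathbb P(\mathsf B=0)=0$.

### A.3 Stretching singular values

Fix an $s$ that attains the maximum in (2). For $L\ge1$, let $\Phi_L$ multiply the largest $s$ singular values of a $d\times q$ matrix by $L$, leaving the singular vectors unchanged. It is defined outside the null set of matrices with a repeated or zero singular value, and $\|\Phi_L(u)\|=L\|u\|$. For $I\subseteq\{1,\dots,J\}$, let $\Phi_L^I$ act on $\mathcal U$ by applying $\Phi_L$ to the matrices indexed by $I$.

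**Lemma A.3.** *If $A,A'\subseteq\mathcal U$ are Borel sets with $\Phi_L^I(A)\subseteq A'$, then*

$$\mu_\varepsilon(A')\ge c\,L^{|I|\lambda}\mu_\varepsilon(A).$$

*Proof.* We first bound the change in volume. Let $\sigma'=(L\sigma_1,\dots,L\sigma_s,\sigma_{s+1},\dots,\sigma_r)$. The map $\sigma\mapsto\sigma'$ sends the domain of integration in (1) injectively into itself, with Jacobian $L^s$.

For $i\le s$ and $l>i$, we have $\sigma_i'^2-\sigma_l'^2\ge L^2(\sigma_i^2-\sigma_l^2)$. There are $sr-s(s+1)/2$ such pairs, and the other differences are unchanged. Therefore

$$L^s\omega(\sigma')\ge L^{s+s|d-q|+2sr-s(s+1)}\,\omega(\sigma)=L^{s(d+q-s)}\,\omega(\sigma).$$

The map $\Phi_L$ commutes with multiplication by orthogonal matrices on either side, so $\overline{h\circ\Phi_L}(\sigma)=\bar h(\sigma')$. Formula (1) now gives $\int h\ge L^{s(d+q-s)}\int h\circ\Phi_L$ for all $h\ge0$. By Fubini's theorem, for $h\ge0$ on $\mathcal U$,

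$$\int h\ge L^{|I|s(d+q-s)}\int h\circ\Phi^I_L. \tag{5}$$

Next we bound the change in $F_\varepsilon$. Fix $u$. For $j\in I$ we have $\Phi_L(u_j)=u_jS_j$, where $S_j$ multiplies the span of the top $s$ right singular vectors by $L$ and fixes its orthogonal complement. Hence $w_z\Phi^I_L(u)=(w_zu)S$, for a non-random map $S$ as in Lemma A.2 with $t=|I|s$. That lemma gives

$$F_\varepsilon(\Phi_L^I(u))\ge c\,L^{-|I|s(k-1)}F_\varepsilon(u). \tag{6}$$

Apply (5) to $h=\mathbb 1_{A'}F_\varepsilon$ and then use (6). The resulting exponent is $|I|\,s(d+q+1-k-s)=|I|\lambda$. □

### A.4 Proof of Theorem 4.3

*Part 1.* By enlarging $C$, we may assume $\delta\le\kappa^{-2}$. Put $L=1/(\kappa^2\delta)$. Stretching all $J$ matrices by $L$ sends $\{\rho\le\kappa\delta\}$ into $\{\rho\le1/\kappa\}$. By (4) and Lemma A.3,

$$\mathbb Q_\varepsilon(\mathsf B\le\delta)\le C\,\frac{M_\varepsilon(0,\kappa\delta)}{M_\varepsilon(0,1/\kappa)}\le CL^{-J\lambda}\le C\delta^\Lambda.$$

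*Parts 2 and 3.* Here $\lambda=k^*-k$. Let $\varphi=1/\log(1/\varepsilon)$ if $k=k^*$, and $\varphi=\varepsilon^{k-k^*}$ otherwise. Put $t_i=2^{-i}/\kappa$, and let $m_i=M_\varepsilon(t_{i+1},t_i)$ be the mass of the $i$th shell.

The $i$th shell is covered by $J$ sets, on each of which a specified matrix $u_j$ has the largest norm. One of these sets has mass at least $m_i/J$. Stretching its specified matrix alone by $2^i$ sends the set into shell $0$. Lemma A.3 gives

$$m_i\le C\,2^{i(k-k^*)}m_0.$$

Let $\ell\ge0$ be the least integer with $t_\ell\le\varepsilon/(2J)$. Then $2^\ell\le C/\varepsilon$ and $\ell+1\le C\log(1/\varepsilon)$. By (3), $\mu_\varepsilon$ is Lebesgue measure on $\{\rho\le t_\ell\}$, so $M_\varepsilon(0,t_\ell)\le2m_\ell$. It follows that

$$M_\varepsilon(0,t_0)\le2\sum_{i=0}^\ell m_i\le C\,m_0/\varphi.$$

Take $\delta_0=1/(2\kappa^2)$, so that $\kappa\delta_0=t_1$. By (4),

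$$\mathbb P(\mathsf D\le\varepsilon,\ \mathsf B>\delta_0)\ge c\,m_0,\qquad \mathbb P(\mathsf D\le\varepsilon,\ \mathsf B\le\delta_0)\le C\,M_\varepsilon(0,t_0)\le C\,m_0/\varphi.$$

The odds of $\mathsf B>\delta_0$ under $\mathbb Q_\varepsilon$ are therefore at least $c\varphi$. Since $\varphi\le1/\log2$, the probability is also at least a constant times $\varphi$. □

## B The matching bounds

This appendix proves Theorem 4.4. The prior is regular and boundedly diverse. For a $d\times q$ matrix $u$, with $r=\min(d,q)$, put

$$\psi(u)=\prod_{i=1}^r\max(1,\sigma_i(u))^{-(k-1)},\qquad V(T)=\int_{\|u\|\le T}\psi(u)\,du.$$

**Lemma B.1.** *$F_\varepsilon(u)\asymp\prod_{j=1}^J\psi(u_j/\varepsilon)$, uniformly in $u$ and $\varepsilon$.*

*Proof.* Suppose $\operatorname{diam}_zw_zu\le\varepsilon$. Then the component of $w_{zj}-w_{1j}$ along the $i$th left singular vector of $u_j$ has absolute value at most $\varepsilon/\sigma_i(u_j)$. For fixed $w_1$, this confines each of the other $k-1$ vectors $w_z$ to a subset of $S_d^J$ with volume at most $C\prod_{j,i}\min(1,\varepsilon/\sigma_i(u_j))$. The bound on the joint density gives the upper estimate.

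For the lower estimate, use right singular vectors as coordinates. Every possible value of $w_zu$ lies in a box whose non-zero half-sides are among the $\sigma_i(u_j)$. This box can be partitioned into $n\le C\prod_{j,i}\max(1,\sigma_i(u_j)/\varepsilon)$ cells of diameter at most $\varepsilon$. By convexity, $k$ conditionally IID points share a cell with probability at least $n^{1-k}$. □

Let $\gamma_i=k^*-k+2-2i$ for $1\le i\le r$. These numbers decrease, and $\sum_{i\le s}\gamma_i=s(k^*+1-k-s)$ for each $s$. So the positive $\gamma_i$ sum to $\lambda^+:=\max(\lambda,0)$. Let $\theta=1$ if some $\gamma_i$ is zero, and $\theta=0$ otherwise.

Estimate (7) below is essentially due to Aoyagi and Watanabe [2005]. We give a direct proof, which also yields (8).

**Lemma B.2.** *For $T\ge1/\kappa$,*

$$V(T)\asymp T^{\lambda^+}\big(\log(2+T)\big)^\theta. \tag{7}$$

*If $k\ge k^*$, then for $0<T'<T$,*

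$$V(T)-V(T')\le C\int_{T'}^T\sigma^{k^*-k}\,\frac{d\sigma}{\sigma}. \tag{8}$$

*Proof.* We have $\omega(\sigma)\le\prod_i\sigma_i^{d+q-2i}$. The reverse inequality holds up to a constant when $\sigma_{i+1}\le\sigma_i/2$ for every $i$. So in (1), the measure $\psi\,\omega\,d\sigma$ is at most $\prod_ih_i(\sigma_i)\,d\sigma_i/\sigma_i$, and is comparable to it on this separated region, where

$$h_i(\sigma)=\sigma^{d+q-2i+1}\max(1,\sigma)^{-(k-1)}.$$

On $(0,1]$ the function $h_i$ is a positive power of $\sigma$. On $[1,\infty)$ it equals $\sigma^{\gamma_i}$.

Let $T\ge4^{r+2}$. The integral $\int_0^Th_i\,d\sigma/\sigma$ has order $T^{\gamma_i}$, $\log T$ or $1$, according as $\gamma_i$ is positive, zero or negative. Dropping the ordering of the $\sigma_i$ gives the upper bound in (7). For the lower bound, restrict $\sigma_i$ to

$$[4^{-i}T,\ 2\cdot4^{-i}T]\ \text{ if }\gamma_i>0,\qquad[1,\ 4^{-r-1}T]\ \text{ if }\gamma_i=0,\qquad[4^{-i},\ 2\cdot4^{-i}]\ \text{ if }\gamma_i<0.$$

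At most one $\gamma_i$ is zero, so this box lies in the separated region, and each factor keeps its order. For $1/\kappa\le T\le4^{r+2}$, both sides of (7) lie between positive constants.

If $k\ge k^*$, then $\gamma_i<0$ for $i\ge2$, so $\sigma_2,\dots,\sigma_r$ together contribute at most a constant. Also $h_1(\sigma)\le\sigma^{k^*-k}$ for all $\sigma>0$. Integrating over $T'<\sigma_1\le T$ gives (8). □

*Proof of Theorem 4.4.* Lemma B.1 and rescaling give, for $0\le a<b$,

$$M_\varepsilon(a,b)\asymp\varepsilon^{Jdq}\big(V(b/\varepsilon)^J-V(a/\varepsilon)^J\big).$$

For part 1, (4) and (7) give

$$\mathbb Q_\varepsilon(\mathsf B\le\delta)\ge c\left(\frac{V(\delta/(\kappa\varepsilon))}{V(\kappa/\varepsilon)}\right)^J\ge c\,\delta^{J\lambda}\left(\frac{\log(2+\delta/(\kappa\varepsilon))}{\log(2+\kappa/\varepsilon)}\right)^{J\theta}.$$

The last ratio is bounded below when $\delta\ge\sqrt\varepsilon$.

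For parts 2 and 3, note that $V(\kappa/\varepsilon)\asymp V(1/(\kappa\varepsilon))\asymp V(1/\varepsilon)$ by (7), and that $y^J-x^J\le J(y-x)y^{J-1}$ for $0\le x\le y$. Thus (4) gives

$$\mathbb Q_\varepsilon(\mathsf B>\delta)\le C\,\frac{M_\varepsilon(\delta/\kappa,\kappa)}{M_\varepsilon(0,1/\kappa)}\le C\,\frac{V(\kappa/\varepsilon)-V(\delta/(\kappa\varepsilon))}{V(1/\varepsilon)}.$$

If $k=k^*$, the numerator is at most $C\log(2/\delta)$ by (8), and the denominator has order $\log(1/\varepsilon)$ by (7). If $k>k^*$, the numerator is at most $C(\varepsilon/\delta)^{k-k^*}$, and the denominator has order $1$. □

## C Remaining proofs

### C.1 Proof of Proposition 4.6

Given $\mathsf R$, the vectors $\xi_z=(f_{zx})_{x\in X}$ are conditionally IID, and $\mathsf D\le\operatorname{diam}_z\xi_z\le\sqrt{|X|}\,\mathsf D$. Lemma A.2 with $t=N=|X||Y|$ gives, for $j\ge1$,

$$\mathbb P(\mathsf D\le j\varepsilon\mid\mathsf R)\le Cj^{N(k-1)}\,\mathbb P(\mathsf D\le\varepsilon\mid\mathsf R).$$

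Consequently

$$\frac1K\,\mathbb P(\mathsf D\le\varepsilon\mid\mathsf R)\le\mathbb P(\text{accept}\mid\mathsf R)\le\sum_{j\ge1}Ke^{-(j-1)^2/K}\,\mathbb P(\mathsf D\le j\varepsilon\mid\mathsf R)\le C\,\mathbb P(\mathsf D\le\varepsilon\mid\mathsf R).$$

Bayes' rule gives the first claim.

For the specific test, fix the parameters. Let $\hat f_{zx}$ be the empirical distributions and let $\mathsf N=\max_{z,x}|\hat f_{zx}-f_{zx}|$. The empirical discrepancy is within $2\mathsf N$ of $\mathsf D$. Each $|\hat f_{zx}-f_{zx}|^2$ has mean at most $1/n$. By Markov's inequality and a union bound, $\mathsf N\le\sqrt{2k|X|}\,\varepsilon$ with probability at least $1/2$. So the test accepts with probability at least $1/2$ when $\mathsf D\le\varepsilon$.

If $\mathsf D$ exceeds twice the acceptance threshold, then acceptance requires $\mathsf N\ge\mathsf D/4$. By Hoeffding's inequality applied to each coordinate, this has probability at most $2k|X||Y|\exp(-n\mathsf D^2/(8|Y|))$. For smaller $\mathsf D$, the required upper bound exceeds $1$ once $K$ is large. □

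### C.2 Proof of Proposition 4.7

For a uniform element of $\Delta(E\times X)$, the marginal on $X$ is independent of the conditionals on $E$. The pair $(\mathsf D,\mathsf B)$ depends only on these conditionals and on $\mathsf R$. This proves the first claim.

For the second, fix $\mathsf R$ and $\pi_1,\dots,\pi_k$ with $\mathsf B>\sqrt\delta$. By Lemma A.1, some $x$ has $\|\mathsf U_x\|>\sqrt\delta/\kappa$. We have $f_{k+1,x}-f_{1x}=(w_{k+1,x}-w_{1x})\mathsf U_x$. For this to have norm at most $\delta$, the uniform vector $w_{k+1,x}$ must lie in a slab of width $2\kappa\sqrt\delta$, which has probability at most $C\sqrt\delta$.

We may assume $\delta\le1$. Since $\Lambda\ge1$, Theorem 4.3 gives $\mathbb Q_\varepsilon(\mathsf B\le\sqrt\delta)\le C\sqrt\delta$. Adding the two bounds completes the proof. □

### C.3 Proof of Proposition 5.4

Let the responses be independent and uniform. Independently, let the $\pi_z$ be IID Dirichlet with all parameters equal to $\beta$, where $0<\beta<q/k$. This prior is regular. Constants below may depend on $\beta$. Put $W(T)=M_1(0,T)$. Since $F_\varepsilon(u)=F_1(u/\varepsilon)$, we have $M_\varepsilon(0,b)=\varepsilon^{Jdq}W(b/\varepsilon)$.

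We first show that $W$ grows at least polynomially. Let $\eta=1/(4J)$ and let $T$ be large. Consider those $u$ for which the first row of $u_1$ has norm at most $T/2$, and every other row of every $u_j$ has norm at most $\eta$. They satisfy $\rho(u)\le T$, and they form a set of volume at least $cT^q$.

The first coordinates of the vectors $w_{z1}$ are IID $\mathrm{Beta}(\beta,d\beta)$. So with probability at least $cT^{-k\beta}$, all of them are at most $\eta/T$. On this event $|w_zu|\le2\eta\sqrt J\le1/2$ for every $z$, and hence $\operatorname{diam}_zw_zu\le1$. Therefore

$$W(T)\ge c\,T^{q-k\beta}\quad\text{for all large }T. \tag{9}$$

Now suppose the prior is stable. For each $\delta>0$ and all small $\varepsilon$, we have $\mathbb P(\mathsf D\le\varepsilon)\le2\,\mathbb P(\mathsf D\le\varepsilon,\mathsf B\le\delta)$. By (4),

$$W(1/(\kappa\varepsilon))\le C_0\,W(\kappa\delta/\varepsilon),$$

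where $C_0$ does not depend on $\delta$. Taking $\delta=1/(\kappa^2L)$, we find that for each $L>1$ there is a $T_0$ with $W(LT)\le C_0W(T)$ for all $T\ge T_0$. Iterating gives $W(L^iT_0)\le C_0^iW(T_0)$ for every $i$. This contradicts (9) when $L^{q-k\beta}>C_0$. □
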